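\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\tp}{^{\mathsf T}}

\title{A Short Proof of the Validity of Confirmatory Adaptive Tests\\
in Markovian Illness-Death Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A log-rank test for overall survival (OS) can lose its level when a trial is redesigned in view of interim data on progression-free survival (PFS). Schmidt and Danzer (2025) constructed two-stage tests, for single-arm and for randomized trials, that permit such a redesign when the disease follows a Markovian illness-death model. Their asymptotic justification consists of twelve lemmas, four term-by-term expansions and separate arguments for the variance estimators.

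We give a short common proof. Each statistic is essentially a weighted residual of the forward equation. If the estimated weights are left in place, one integration by parts turns this residual into a linear form in a bivariate martingale. The variance estimator is the optional variation of that martingale, up to a negligible term. One verification of the martingale central limit theorem therefore gives the limit law, the consistency of the variance estimators and the required independence from the interim data.

The proof covers all four tests, under the null hypotheses and under the contiguous alternatives. It also needs less than the original one. In particular, it applies to constant transition intensities.
\end{abstract}

\noindent{\bf KEY WORDS:} Adaptive design; Forward equation; Illness-death model; Martingale central limit theorem

\section{Introduction}\label{sec:intro}

An interim analysis gives investigators the opportunity to stop or enlarge a trial that is under way. Confirmatory adaptive designs allow this at a controlled type one error rate \citep{B89,PH95}, provided that the second-stage test remains valid given the data that prompted the change \citep{BPB02}. For time-to-event endpoints this proviso is delicate, because patients who are alive at the interim analysis go on contributing data.

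With a single endpoint, the independent increments of the log-rank statistic resolve the difficulty \citep{SM01,W06}. \citet{BP04} observed that they no longer do so if the change also draws on prognostic information such as progression status. Patient-wise separation \citep{JSJ11} admits such information, but either discards events or becomes conservative \citep{M16}. \citet{D22,D23} instead embedded progression-free survival (PFS) and overall survival (OS) in a multi-state model, and obtained adaptive tests for their joint distribution.

\citet{SD25} carried this approach over to marginal hypotheses. In a Markovian illness-death model they constructed two-stage tests for
\begin{enumerate}[label=(\alph*),nosep]
\item PFS and OS simultaneously, against fixed reference curves,
\item OS, against a fixed reference curve,
\item OS, in a randomized trial, and
\item the gap between the OS and PFS curves, in a randomized trial.
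\end{enumerate}
Their main result is that the statistics have Gaussian limits under the null hypotheses and under contiguous alternatives, that the variance estimators are consistent, and that the adaptive tests keep their level asymptotically. It is spread over their Sections 3--6 and Appendix B. We collect it in Theorem~\ref{thm}. We know of no proof other than theirs.

The subject of this paper is a shorter proof. The original argument replaces each estimated function by its limit, bounds the resulting error terms one at a time, and later puts the estimates back to treat the variance. We avoid this round trip by means of three observations. First, the statistics in (b)--(d) are weighted integrals of the same residual, so that one calculation covers them. Second, the estimated weights are predictable and may stay inside the martingale. Consistency of the variance estimator is then essentially part of the conclusion of the central limit theorem. Third, deaths after progression enter the residual with the probability of the progressive state as a factor. A single binomial moment bound then controls the small risk sets near time zero.

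The statistics, the variance estimators, the equation for the critical value and the decomposition \eqref{eq:increment} are due to \citet{SD25}. Our identity \eqref{eq:duhamel} is a scalar relative of the Duhamel equation \citep{AJ78,GJ90}, which their Section 7 uses in outlining an extension to product-limit estimators in general multi-state models. Inverse binomial moments are a classical device \citep{CS72,A76}. \citet{Mao26} recently used one, together with Donsker classes, to linearize the Aalen--Johansen estimator without a lower bound on the at-risk probabilities. The threshold $n^{-1/4}$ for nuisance estimates is familiar from semiparametric theory \citep{N94}, and proving asymptotic independence by conditioning on events follows the idea of mixing \citep{R58}.

Section~\ref{sec:notation} fixes the notation. Sections~\ref{sec:both}--\ref{sec:rct} describe the tests, Section~\ref{sec:main} states the theorem, and Section~\ref{sec:disc} discusses it. Appendix~\ref{app:model} matches our assumptions and formulas with the original ones. The whole proof is in Appendix~\ref{app:proof}.

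\section{General Setting and Notation}\label{sec:notation}

\subsection{The Model}

Each patient starts in state $0$ and may move to progression (state $1$) and to death (state $2$). A \emph{cohort} consists of the $n$ patients of one arm and one stage. Their paths are independent copies of a Markov process with absolutely continuous cumulative intensities $\Lambda_{jk}$, $jk\in\{01,02,12\}$. The censoring times are i.i.d.\ and independent of the paths, and $G(u)$ is the probability that a censoring time is at least $u$. The two arms of a randomized trial are independent. Superscripts for the arm ($E$ or $C$) and the stage ($1$ or $2$) are shown only where needed. Within a stage, $\cF_s$ is generated by all progressions, deaths and censorings observed up to time $s$ after entry.

Time since entry ranges over an interval $\cT\subseteq[0,\infty)$ that contains $0$ and may be unbounded. An integral without limits denotes the process $s\mapsto\int_{(0,s]}$, and $f_-(u)=f(u-)$. Ratios with denominator zero are set to zero. For processes, convergence in probability and the symbols $o_P$, $O_P$ refer to the supremum norm on $[0,t]$, for each $t\in\cT$. Weak convergence, in the Skorokhod sense for processes, is written $\Rightarrow$.

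Let $N_{jk}$ count the observed transitions from $j$ to $k$ in a cohort. Let $Y_j(u)$ be the number at risk in state $j$ just before $u$, and $J_j=I(Y_j>0)$. Put
\[
\hat\Lambda_{jk}=\int\frac{dN_{jk}}{Y_j},\qquad
M_{jk}=\sqrt n\int\frac{J_j}{Y_j}\,(dN_{jk}-Y_j\,d\Lambda_{jk}).
\]
The $M_{jk}$ are $(\cF_s)$-martingales without common jumps \citep[Chapters II--IV]{ABGK}, with
\[
\langle M_{jk}\rangle=n\int\frac{J_j}{Y_j}\,d\Lambda_{jk},\qquad
[M_{jk}]=n\int\frac{dN_{jk}}{Y_j^2}.
\]
The index $0*$ stands for the sum over $01$ and $02$. The occupation probabilities are $p_0=S_{PFS}=e^{-\Lambda_{0*}}$ and $p_1=S_{OS}-S_{PFS}$. We estimate $p_0$ by $\hat p_0(u)=\exp\{-\hat\Lambda_{0*}(u-)\}$.

For $c\in\{0,1\}$ let
\[
q=c\,p_0+p_1,\qquad B=c\,(\Lambda_{12}-\Lambda_{02})+(1-c)\Lambda_{01},
\]
and form $\hat B$ from the $\hat\Lambda_{jk}$ in the same way. Thus $q$ is the OS curve if $c=1$ and the gap if $c=0$. The forward equations $dp_0=-p_0\,d\Lambda_{0*}$ and $dp_1=p_0\,d\Lambda_{01}-p_1\,d\Lambda_{12}$ give
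\begin{equation}\label{eq:forward}
q-c+\int q\,d\Lambda_{12}-\int p_0\,dB=0,
\qquad\text{equivalently}\qquad
e^{\Lambda_{12}}q=c+\int e^{\Lambda_{12}}p_0\,dB .
\end{equation}
The empirical \emph{residual} of this equation at a pair of functions $(f,g)$ is
\[
R[f,g]=\sqrt n\,\Big(g-c+\int g\,d\hat\Lambda_{12}-\int f\,d\hat B\Big).
\]

\subsection{The Two-Stage Design}

Fix $s_1>0$ and weights $w_1,w_2$ with $w_1^2+w_2^2=1$. The final horizon $S_2\in\cT_1=\cT\cap(s_1,\infty)$ and the stage-2 cohort sizes are measurable with respect to the stage-1 information $\cF_{s_1}$. They are defined on all outcomes, including those on which the trial stops. Given all stage-1 data, stage 2 is a fresh sample of the chosen size.

Each statistic $X$ below comes with a row vector $\hat L$ and a matrix $\hat V$, all computed from one stage. For a single cohort the matrix has the form
\begin{equation}\label{eq:Vhat}
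\hat V=\sum_{jk}\int\hat h_{jk}\hat h_{jk}\tp\,d[M_{jk}],
\end{equation}
with vectors $\hat h_{jk}$ to be specified. Let
\[
\hat\sigma(s)^2=\hat L(s)\hat V(s)\hat L(s)\tp,\qquad
\hat\varsigma(s)^2=\hat L(s)\{\hat V(s)-\hat V(s_1)\}\hat L(s)\tp .
\]
The stage-wise test statistics are
\begin{equation}\label{eq:Z}
Z_1=\frac{X^{(1)}(s_1)}{\hat\sigma^{(1)}(s_1)},\qquad
Z_2=w_1\frac{X^{(1)}(S_2)-X^{(1)}(s_1)}{\hat\varsigma^{(1)}(S_2)}
+w_2\frac{X^{(2)}(S_2)}{\hat\sigma^{(2)}(S_2)} .
\end{equation}

\subsection{Assumptions}

To accommodate stage-wise contiguous alternatives, the intensities may depend on the sample size of the stage. Limits are taken as this size tends to infinity. In a randomized trial, the allocation ratio of stage $\kappa$ tends to a fixed $r^{(\kappa)}\in(0,\infty)$. For each arm and each $t\in\cT$ we assume the following.
\begin{enumerate}[label=(A.\arabic*)]
\item\label{A1} $G$ does not depend on the stage or the sample size, and $G(t)>0$.
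\item\label{A2} $\Lambda_{jk}\to\bar\Lambda_{jk}$ uniformly on $[0,t]$, with finite limits that are the same in both stages.
\item\label{A3} $\sqrt n\int_0^t(Y_1\vee1)^{-1}\,d\Lambda_{12}\to0$ in probability.
\end{enumerate}
A bar always marks a limit. The statements about the adaptive tests also require a non-degenerate design.
\begin{enumerate}[label=(A.\arabic*),start=4]
\item\label{A4} As the stage-1 size grows, the stage-2 size tends to infinity and the stage-2 allocation ratio (if any) tends to $r^{(2)}$, in probability. The laws of $S_2$ are tight in $\cT_1$. The limits of $\hat\sigma^{(1)}(s_1)$, $\hat\varsigma^{(1)}(s)$ and $\hat\sigma^{(2)}(s)$, which exist by Theorem~\ref{thm}(i), are positive for $s\in\cT_1$.
\end{enumerate}

\section{Simultaneous Adaptive Testing of PFS and OS}\label{sec:both}

\subsection{The Null Hypothesis}

In a single-arm trial with reference curves $S_{PFS,0}$ and $S_{OS,0}$, consider for $e\in\{PFS,OS\}$
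\begin{equation}\label{eq:alt}
S_e=S_{e,0}^{\,\omega_e},\qquad\omega_e=\exp(-\gamma_e/\sqrt n).
\end{equation}
The null hypothesis is $\gamma_{PFS}=\gamma_{OS}=0$, and other values give the contiguous alternatives. We write $\delta_e=\gamma_eS_{e,0}\log S_{e,0}$.

\subsection{The Test Statistics}

With $c=1$, the two statistics and their drift functions are
\begin{align*}
X_{OS}&=R[S_{PFS,0},S_{OS,0}],&
\mu_{OS}&=\delta_{OS}+\int\delta_{OS}\,d\bar\Lambda_{12}-\int\delta_{PFS}\,d\bar B,\\
X_{PFS}&=\sqrt n\Big(S_{PFS,0}-1+\int S_{PFS,0}\,d\hat\Lambda_{0*}\Big),&
\mu_{PFS}&=-\gamma_{PFS}(1-S_{PFS,0}).
\end{align*}
Here $\hat L=(1,0)$ for OS and $\hat L=(0,1)$ for PFS. Both use the matrix \eqref{eq:Vhat} with
\[
\hat h_{01}=\binom{0}{S_{PFS,0}},\qquad
\hat h_{02}=\binom{S_{PFS,0}}{S_{PFS,0}},\qquad
\hat h_{12}=\binom{S_{OS,0}-S_{PFS,0}}{0}.
\]

\subsection{The Two-Stage Adaptive Test}

Form $Z_{e,1}$ and $Z_{e,2}$ from $X_e$ by \eqref{eq:Z}. Let $P_\kappa=\min_e\Phi(Z_{e,\kappa})/\eta_{e,\kappa}$, with fixed positive weights such that $\eta_{PFS,\kappa}+\eta_{OS,\kappa}\le1$. Fix $0<\alpha_1<\alpha$, a bound $\alpha_0\in(\alpha_1,1]$, and a non-increasing function $A:(\alpha_1,\alpha_0]\to[0,1]$ with integral $\alpha-\alpha_1$. The rejection region is
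\begin{equation}\label{eq:regionP}
\{P_1\le\alpha_1\}\cup\{\alpha_1<P_1\le\alpha_0,\ P_2\le A(P_1)\}.
\end{equation}
For this test, $S_2$ may depend on $\cF_{s_1}$ in any way.

\section{Adaptive Testing of OS in Single-Arm Trials}\label{sec:single}

\subsection{The Null Hypothesis}

Now \eqref{eq:alt} is imposed for OS only, and the null hypothesis is $\gamma_{OS}=0$. The PFS curve is a nuisance parameter.

\subsection{The Test Statistic}

Put $c=1$, $\hat K=1$ and $\hat k=S_{OS,0}-\hat p_0$. In a form that will also serve in Section~\ref{sec:rct}, define
\begin{equation}\label{eq:hhat}
\hat F=\int\hat K\hat p_0\,d\hat B,\quad
\hat h_{01}=\binom{(c-1)\hat K\hat p_0-\hat F}{1},\quad
\hat h_{02}=\binom{c\hat K\hat p_0-\hat F}{1},\quad
\hat h_{12}=\binom{\hat k}{0}.
\end{equation}
The statistic, its row vector and its drift are
\[
X=R[\hat p_0,S_{OS,0}],\qquad\hat L=(1,\hat F),\qquad
\mu=\delta_{OS}+\int\delta_{OS}\,d\bar\Lambda_{12}.
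\]

\subsection{The Two-Stage Adaptive Test}\label{sec:test}

All estimates in this subsection come from stage 1. Early PFS is summarized by $\hat\lambda=\hat\Lambda_{0*}(s_1)$, with limit $\lambda=\bar\Lambda_{0*}(s_1)$. The horizon is $S_2=\xi(Z_1,\hat\lambda)$ for a fixed measurable rule $\xi:\mathbb R^2\to\cT_1$. We require that $\xi$ be continuous at $(z,\lambda)$ for Lebesgue-almost every $z$, as every continuous rule is.

Let $0<\alpha_1<\alpha$, $c_1=\Phi^{-1}(1-\alpha_1)$ and $-\infty\le c_0<\Phi^{-1}(1-\alpha)$. With $a_n=(0,n^{-1/2})$, attach to a column vector $\theta$ the values
\[
\hat z=\hat L(s_1)\theta/\hat\sigma(s_1),\qquad\hat s=\xi(\hat z,\hat\lambda+a_n\theta),
\]
and set
\begin{equation}\label{eq:Pihat}
\hat\Pi(x)=\int I(c_0\le\hat z<c_1)\,
\Phi\Big(w_1\frac{\{\hat L(\hat s)-\hat L(s_1)\}\theta}{\hat\varsigma(\hat s)}-x\Big)\,
\mathcal N\big(0,\hat V(s_1)\big)(d\theta),
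\end{equation}
where the integral extends over all $\theta$. If $\hat\sigma(s_1)>0$, then $\hat\Pi$ decreases continuously and strictly from $\Phi(c_1)-\Phi(c_0)>\alpha-\alpha_1$ to $0$. Hence $\hat\Pi(\hat c_2)=\alpha-\alpha_1$ has exactly one solution $\hat c_2$. If $\hat\sigma(s_1)=0$, put $\hat c_2=\infty$. The rejection region is
\begin{equation}\label{eq:regionZ}
\{Z_1\ge c_1\}\cup\{c_0\le Z_1<c_1,\ Z_2\ge\hat c_2\}.
\end{equation}

\section{Adaptive Testing of OS and of the Gap in Randomized Trials}\label{sec:rct}

\subsection{The Null Hypothesis}

Take $c=1$ to compare OS and $c=0$ to compare the gap. With $m=n^E+n^C$ patients in a stage, consider
\[
q^E=(q^C)^{\omega},\qquad\omega=\exp(-\gamma/\sqrt m).
\]
The null hypothesis is $\gamma=0$. It does not require equal intensities in the two arms.

\subsection{The Test Statistic}

In each arm use \eqref{eq:hhat} with $\hat K(u)=\exp\hat\Lambda_{12}(u-)$ and $\hat k=c+\hat F-c\hat K\hat p_0$, and put
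\[
\hat q=e^{-\hat\Lambda_{12}}(c+\hat F),\qquad\hat\ell=e^{-\hat\Lambda_{12}}\,(1,\hat F).
\]
Then
\begin{gather*}
X=\sqrt m\,(\hat q^C-\hat q^E),\qquad\mu=\gamma\,\bar q^C\log\bar q^C\quad(\text{with }0\log0=0),\\
\hat L=\big(\sqrt{m/n^E}\,\hat\ell^E,\ -\sqrt{m/n^C}\,\hat\ell^C\big),\qquad
\hat V=\operatorname{diag}(\hat V^E,\hat V^C).
\end{gather*}

\subsection{The Two-Stage Adaptive Test}

The test is that of Section~\ref{sec:test}, with $\hat\lambda=\hat\Lambda_{0*}^C(s_1)-\hat\Lambda_{0*}^E(s_1)$, its limit $\lambda$, and
$a_n=\big(0,-(n^E)^{-1/2},0,(n^C)^{-1/2}\big)$.

\section{Asymptotic Distribution, Level and Power}\label{sec:main}

In part (i) of the theorem, the sample sizes are deterministic. That part provides limits $L,V,\sigma,\varsigma$ of $\hat L,\hat V,\hat\sigma,\hat\varsigma$. When both stages occur, symbols without a superscript refer to stage 1. In terms of these limits, let
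\begin{align*}
z_\mu(\theta)&=\frac{\mu(s_1)+L(s_1)\theta}{\sigma(s_1)},\\
b_\mu(\theta,s)&=w_1\frac{\mu(s)-\mu(s_1)+\{L(s)-L(s_1)\}\theta}{\varsigma(s)}
+w_2\frac{\mu(s)}{\sigma^{(2)}(s)},\\
\Pi_\mu(x)&=\EE\Big[I\{c_0\le z_\mu(\theta)<c_1\}\,
\Phi\big\{b_\mu\big(\theta,\xi(z_\mu(\theta),\lambda)\big)-x\big\}\Big],
\qquad\theta\sim\mathcal N(0,V(s_1)).
\end{align*}
The subscript $0$ means that $\mu$ is replaced by zero. As for $\hat\Pi$, there is exactly one $c_2$ with $\Pi_0(c_2)=\alpha-\alpha_1$.

\begin{theorem}\label{thm}
Assume \ref{A1}--\ref{A3}, and let the null hypothesis or a contiguous alternative of the test in question hold.
\begin{enumerate}[label=(\roman*)]
\item For each statistic $X$ of Sections~\ref{sec:both}--\ref{sec:rct} and each stage, there are an $(\cF_s)$-martingale $\Theta$ and continuous deterministic functions $L,V$ such that
\[
X=\mu+L\Theta+o_P(1),\qquad\hat L=L+o_P(1),\qquad\hat V=V+o_P(1),\qquad\Theta\Rightarrow\bar\Theta .
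\]
Here $\bar\Theta$ is a continuous centred Gaussian process with independent increments, and $\bar\Theta(s)$ has covariance matrix $V(s)$. The two statistics of Section~\ref{sec:both} share the same $\Theta$. For the others, the process $M_{0*}$ of each arm is a coordinate of $\Theta$.
\item Under \ref{A4} and the null hypothesis, the probability of \eqref{eq:regionP} has limit superior at most $\alpha$.
\item Under \ref{A4}, the tests of Sections~\ref{sec:single} and~\ref{sec:rct} satisfy $\hat c_2\to c_2$ in probability, and the probability of \eqref{eq:regionZ} tends to
\begin{equation}\label{eq:power}
1-\Phi\big(c_1-\mu(s_1)/\sigma(s_1)\big)+\Pi_\mu(c_2).
\end{equation}
Under the null hypothesis this limit equals $\alpha$.
\end{enumerate}
\end{theorem}

Tests in the opposite direction are obtained by changing the signs of $X$, $\hat L$ and $\mu$.

\section{Discussion}\label{sec:disc}

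The core of the proof is the calculation \eqref{eq:key}. It treats the single-arm and the randomized statistics at once, since they differ essentially in the weight $\hat K$. No stochastic integral of an estimation error has to be shown negligible, and the variance estimators need no law of large numbers of their own. The adaptive step is carried out once, in Lemma~\ref{lem:two}, for all four tests.

The obvious alternative is to apply the functional delta method to the Nelson--Aalen estimators. That route starts from a central limit theorem for $\sqrt n(\hat\Lambda_{12}-\Lambda_{12})$, whose variance diverges already for constant intensities (Appendix~\ref{app:assumptions}). It also leaves the variance estimators and the dependence on $\cF_{s_1}$ to further arguments. We need a limit theorem for $M_{12}$ only after weighting by $p_1$.

We have kept the sampling model of \citet{SD25}, including its limitations. The censoring law is not affected by the adaptation, and the contiguous alternatives are specified stage by stage. The value $\hat c_2$ uses stage-1 follow-up beyond $s_1$, up to the horizons that $\xi$ can select. The proof requires only that $\hat c_2$ converge, not that it be known at the interim analysis. We have not addressed the extension to general multi-state models outlined in their Section 7.

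\appendix
\section*{Appendices}

\section{Technical Details on the Assumptions and the Statistics}\label{app:model}

This appendix shows that Theorem~\ref{thm} contains the result of \citet{SD25}. It is not used in the proof.

\subsection{Sufficient Criteria for the Assumptions}\label{app:assumptions}

Positivity of $G$ follows from the lower bounds on the at-risk probabilities in their Lemma 10. Assumption \ref{A2} is automatic for a fixed model. Under alternatives, it makes explicit what their limiting drifts and variances presuppose. Assumption \ref{A4} makes explicit that both stages are large and that the limiting denominators in \eqref{eq:Z} do not vanish. For $S_2=\xi(Z_1,\hat\lambda)$, tightness is automatic, because $S_2$ converges in law in $\cT_1$ (Appendix~\ref{app:adaptive}).

They assume the hypotheses of Theorem IV.1.2 of \citet{ABGK} for every transition. These include that $n\int_0^tJ_1Y_1^{-1}d\Lambda_{12}$ has a finite limit and that $\sqrt n\int_0^t(1-J_1)\,d\Lambda_{12}\to0$, in probability. Since $(Y_1\vee1)^{-1}=J_1/Y_1+1-J_1$, assumption \ref{A3} follows.

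In fact \ref{A3} is strictly weaker. In a fixed model, $Y_1(u)$ is binomial with success probability $y=p_1(u)G(u)$, so
\[
\EE\frac1{Y_1\vee1}\le\EE\frac2{Y_1+1}=\frac2{n+1}\sum_{i=0}^n(1-y)^i .
\]
Thus \ref{A3} holds whenever $\int_0^t(1-y)^i\,d\Lambda_{12}=o(i^{-1/2})$. For a bounded intensity, this covers their criteria (D.1) and (D.2). For positive constant intensities, $y(u)/u$ is bounded above and away from zero on $(0,t]$, so the integral is $O(1/i)$ and \ref{A3} holds. In that case, however, $\int_0^ty^{-1}d\Lambda_{12}=\infty$. Hence $\langle M_{12}\rangle(t)$ diverges, and the hypotheses of Theorem IV.1.2 fail.

\subsection{Relation to the Original Formulas}

The statistics $X$ are their $\Psi_{OS}$, $\Psi_{PFS}$, $\Psi$ and $\sqrt m\,\Delta\Psi$, with the factor $\sqrt m$ as in their Appendix B.4.3. For the last two they use four coordinates per cohort. Their $4\times4$ matrices have the form \eqref{eq:Vhat}, with the following vectors in place of $\hat h_{jk}$.
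\[
\begin{array}{c|cc}
&\text{single-arm}&\text{randomized}\\\hline
01&(0,\,0,\,1,\,-\hat F)&(\hat F,\,(1-c)\hat K\hat p_0,\,1,\,0)\rule{0pt}{2.8ex}\\
02&(\hat p_0,\,0,\,1,\,-\hat F)&(\hat F,\,-c\hat K\hat p_0,\,1,\,0)\\
12&(0,\,S_{OS,0}-\hat p_0,\,0,\,0)&(-\hat F,\,c\hat K\hat p_0,\,0,\,1)\\\hline
\pi(v)&(v_1+v_2+v_4,\ v_3)&(cv_4-v_1-v_2,\ v_3)\rule{0pt}{2.6ex}
\end{array}
\]
The linear map $\pi$ takes these vectors to those in \eqref{eq:hhat}. Their row vectors are $(1,\hat F)\pi$ and $-\hat\ell\pi$, respectively. Therefore $\hat\sigma$ and $\hat\varsigma$ equal their estimators in every sample, and \eqref{eq:Pihat} is their integral after the substitution $\theta=\pi(v)$.

Three points in the printed formulas need a correction or an interpretation.
\begin{itemize}[nosep]
\item In the single-arm version of $\hat s$, the term $\hat\Lambda_{0*}(s_1)$ must be added rather than subtracted, as it is in their randomized version.
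\item Their nine-dimensional normal law is singular, since its first coordinate is a linear function of the others. We integrate against the law itself, with the signs of the covariance matrix first derived in their Appendix B.4.3.
\item The sign of $\mu_{PFS}$, and that of the integral in the drift of Section~\ref{sec:single}, are opposite to those printed in their Section 3.5 and Appendix B.3. Both drifts are derived below.
\end{itemize}

\section{Distributional Properties of the Statistics: Proof of Theorem~\ref{thm}}\label{app:proof}

Fix $t\in\cT$, and let $\|\cdot\|$ and $\TV$ be the supremum norm and the total variation on $[0,t]$. Besides basic facts on weak convergence, we use two general martingale results \citep[Section II.5]{ABGK}.

\smallskip\noindent
\emph{The inequality of \citet{L77}.} Let $M$ be a square integrable martingale with $M(0)=0$, and let $a,b>0$. Then both $\PP(\|M\|^2\ge a)$ and $\PP([M](t)\ge a)$ are at most $b/a+\PP(\langle M\rangle(t)\ge b)$.

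\smallskip\noindent
\emph{The theorem of \citet{R80}, under Lyapunov's condition.} For each $n$ let $\Theta=\sum\int g_{jk}(dN_{jk}-Y_j\,d\Lambda_{jk})$, with bounded predictable vectors $g_{jk}$. Suppose that, in probability,
\begin{equation}\label{eq:reb}
\sum\int g_{jk}g_{jk}\tp Y_j\,d\Lambda_{jk}\to V,\qquad
\sum\int|g_{jk}|^3Y_j\,d\Lambda_{jk}\to0,
\end{equation}
where $V$ is continuous and deterministic. Then $\Theta\Rightarrow\bar\Theta$, with $\bar\Theta$ as in Theorem~\ref{thm}(i), and $[\Theta]\to V$ in probability.

\smallskip
We also use an elementary bound. Let $U,U'$ be right-continuous, of bounded variation and zero at $0$. Let $f$ be left-continuous and of bounded variation, and let $f'$ be bounded and measurable. Integrating $\int f\,d(U'-U)$ by parts gives
\begin{equation}\label{eq:H}
\Big\|\int f'dU'-\int f\,dU\Big\|\le\|f'-f\|\TV(U')+\{\|f\|+\TV(f)\}\,\|U'-U\|.
\end{equation}
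By \ref{A2}, \eqref{eq:forward} and \eqref{eq:H}, the functions $p_0$, $p_1$ and $q$ converge uniformly to continuous limits of bounded variation, and $\bar p_0>0$.

\begin{lemma}\label{lem:rate}
For each transition,
\[
\TV\big(\sqrt n(\hat\Lambda_{jk}-\Lambda_{jk})-M_{jk}\big)=o_P(1),\qquad
[M_{jk}]=o_P(n^{1/2}),\qquad
\hat\Lambda_{jk}-\Lambda_{jk}=o_P(n^{-1/4}).
\]
\end{lemma}

\begin{proof}
The total variation in question is the first term of
\[
\sqrt n\int_0^t(1-J_j)\,d\Lambda_{jk}+n^{-1/2}\langle M_{jk}\rangle(t)
=\sqrt n\int_0^t\frac{d\Lambda_{jk}}{Y_j\vee1}.
\]
The right side is $o_P(1)$. For $j=1$ this is \ref{A3}. For $j=0$ it holds because $Y_0$ is non-increasing and $Y_0(t)/n\to\bar p_0(t)G(t)>0$ in probability. By Lenglart's inequality, $[M_{jk}](t)$ and $\|M_{jk}\|^2$ are then $o_P(n^{1/2})$. The last claim follows from this and the first.
\end{proof}

\begin{lemma}\label{lem:clt}
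Let $H_{jk}$ be predictable vector processes, bounded on $[0,t]$ for each $n$, that converge in probability to continuous deterministic functions $\bar H_{jk}$ of bounded variation. Put
\[
\Theta=\sum\int H_{jk}\,p_j\,dM_{jk},\qquad
V=\sum\int\bar H_{jk}\bar H_{jk}\tp\,\frac{\bar p_j}{G}\,d\bar\Lambda_{jk},
\]
where the sums run over the transitions of one or both arms of a stage. Then $\Theta\Rightarrow\bar\Theta$ and $[\Theta]\to V$ in probability. Moreover, $D=\Theta(\cdot\vee s_1)-\Theta(s_1)$ has the same weak limit under $\PP(\,\cdot\mid\Omega_n)$ as under $\PP$, for any events $\Omega_n\in\cF_{s_1}$ with $\liminf\PP(\Omega_n)>0$.
\end{lemma}

\begin{proof}
Fix a transition and a time, and drop the indices. The number at risk $Y$ is binomial with parameters $n$ and $y=pG$. Let $\rho=nyJ/Y$. Since $(i+1)(i+2)\le6i^2$ for $i\ge1$,
\[
\EE\rho^2\le6\,\EE\frac{(n+1)(n+2)y^2}{(Y+1)(Y+2)}
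=6\sum_{i=0}^n\binom{n+2}{i+2}y^{i+2}(1-y)^{n-i}\le6 .
\]
We have $y\rho-y=\rho\,(y-Y/n)-y(1-J)$. By the Cauchy--Schwarz inequality,
\[
\EE|y\rho-y|\le\sqrt{6/(4n)}+ye^{-ny}\le2/\sqrt n .
\]
The integrand in Rebolledo's theorem is $g=\sqrt n\,HpJ/Y$, for which
\[
gg\tp Y=HH\tp\,y\rho/G^2,\qquad|g|^3Y=n^{-1/2}|H|^3\,y\rho^2/G^3 .
\]
Now $\|H/G\|=O_P(1)$ and $\Lambda(t)=O(1)$. By Fubini's theorem and Markov's inequality, the first moment bound gives the second condition in \eqref{eq:reb}. The second moment bound allows $y\rho$ to be replaced by $y$ in the first condition, which then follows from \eqref{eq:H}.

Conditioning on an event of $\cF_{s_1}$ does not change the intensities after $s_1$. It also preserves the convergence in \eqref{eq:reb}, because $\PP(\,\cdot\mid\Omega_n)\le\PP(\cdot)/\PP(\Omega_n)$. Thus Rebolledo's theorem applies to $D$ under the conditional laws, with the same limit.
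\end{proof}

\subsection{Asymptotic Distribution of the Statistics}

Subtracting \eqref{eq:forward} from the definition of the residual gives
\[
R[p_0,q]=\sqrt n\int q\,d(\hat\Lambda_{12}-\Lambda_{12})-\sqrt n\int p_0\,d(\hat B-B).
\]
Since $q-cp_0=p_1$, Lemma~\ref{lem:rate} shows that
\begin{equation}\label{eq:W}
\TV(R[p_0,q]-W)=o_P(1),\qquad
W=(c-1)\int p_0\,dM_{01}+c\int p_0\,dM_{02}+\int p_1\,dM_{12}.
\end{equation}
For the drifts, note that by the mean value theorem
\begin{equation}\label{eq:mvt}
\sqrt n\,\big(x-x^{\exp(-\gamma/\sqrt n)}\big)\to\gamma\,x\log x
\qquad\text{uniformly in }x\in[0,1].
\end{equation}
In particular, $\sqrt n(S_{e,0}-S_e)\to\delta_e$ uniformly under \eqref{eq:alt}.

\paragraph{The statistics of Section~\ref{sec:both}.}
The residual is affine in $(f,g)$, so $X_{OS}-R[p_0,q]\to\mu_{OS}$ in probability by \eqref{eq:mvt} and \eqref{eq:H}. In the same way, using $p_0-1+\int p_0\,d\Lambda_{0*}=0$ and $S_{PFS,0}=e^{-\bar\Lambda_{0*}}$,
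\[
X_{PFS}-\int p_0\,dM_{0*}\to\delta_{PFS}+\int\delta_{PFS}\,d\bar\Lambda_{0*}
=-\gamma_{PFS}\int e^{-\bar\Lambda_{0*}}d\bar\Lambda_{0*}=\mu_{PFS}.
\]
Both statistics therefore equal $\mu+\hat L\Theta+o_P(1)$, where $\Theta=(W,\int p_0\,dM_{0*})\tp=\sum\int h_{jk}\,dM_{jk}$ with
\begin{equation}\label{eq:h1}
h_{01}=\binom0{p_0},\qquad h_{02}=\binom{p_0}{p_0},\qquad h_{12}=\binom{p_1}0 .
\end{equation}

\paragraph{The common calculation for Sections~\ref{sec:single} and~\ref{sec:rct}.}
Let $K=1$ or $K=e^{\Lambda_{12}}$, respectively, and let $F=\int Kp_0\,dB$. By Lemma~\ref{lem:rate} and \eqref{eq:H},
\begin{equation}\label{eq:rates}
\hat p_0-p_0,\quad\hat K-K,\quad\hat F-F,\quad\hat F_--F\qquad\text{are all }o_P(n^{-1/4}).
\end{equation}
Also $\TV(\hat F)=O_P(1)$, and $K$ and $F$ converge uniformly to continuous limits of bounded variation.

Lemma~\ref{lem:clt} with $H_{01}=H_{02}=1/p_0$ and $H_{12}=0$ gives $M_{0*}=O_P(1)$. The jumps of $M_{0*}$ are at most $\sqrt n/(Y_0(t)\vee1)=o_P(1)$. Hence, by Lemma~\ref{lem:rate},
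\[
\sqrt n\,(p_0/\hat p_0-1)=\sqrt n\,\big(\exp\{(\hat\Lambda_{0*}-\Lambda_{0*})_-\}-1\big)=M_{0*}+o_P(1).
\]
Using this, \eqref{eq:W} and one integration by parts, we obtain
\begin{equation}\label{eq:key}
\begin{split}
\int\hat K\,dR[\hat p_0,q]
&=\int\hat K\,dR[p_0,q]+\int\sqrt n\,(p_0/\hat p_0-1)\,d\hat F\\
&=\int\hat K\,dW+\int M_{0*}\,d\hat F+o_P(1)\\
&=\Big(\int\hat K\,dW-\int\hat F_-\,dM_{0*}\Big)+\hat FM_{0*}+o_P(1)
=(1,\hat F)\,\Theta+o_P(1).
\end{split}
\end{equation}
The coordinates of $\Theta$ are the term in large parentheses and $M_{0*}$. Thus $\Theta=\sum\int h_{jk}\,dM_{jk}$, with the predictable integrands
\begin{equation}\label{eq:h2}
h_{01}=\binom{(c-1)\hat Kp_0-\hat F_-}{1},\qquad
h_{02}=\binom{c\hat Kp_0-\hat F_-}{1},\qquad
h_{12}=\binom{\hat Kp_1}{0}.
\end{equation}

\paragraph{The statistic of Section~\ref{sec:single}.}
Here $\hat K=1$, and $X-R[\hat p_0,q]\to\mu$ in probability by \eqref{eq:mvt} and \eqref{eq:H}. So \eqref{eq:key} says that $X=\mu+\hat L\Theta+o_P(1)$.

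\paragraph{The statistics of Section~\ref{sec:rct}.}
Let $\Delta\in[0,1]$ denote the jump size of $\hat\Lambda_{12}$. The product rule gives $e^{\hat\Lambda_{12}}q=c+\int\hat K\,dq+\sum q\hat K(e^\Delta-1)$, with the sum over the jumps up to the current time. Subtracting $e^{\hat\Lambda_{12}}\hat q=c+\hat F$ yields the exact identity
\begin{equation}\label{eq:duhamel}
\sqrt n\,e^{\hat\Lambda_{12}}(q-\hat q)
=\int\hat K\,dR[\hat p_0,q]+\sqrt n\sum q\hat K\,(e^\Delta-1-\Delta).
\end{equation}
Since $0\le e^\Delta-1-\Delta\le\Delta^2$, the last term is at most $\|\hat K\|\,n^{-1/2}[M_{12}](t)=o_P(1)$. By \eqref{eq:key}, each arm satisfies $\sqrt n(q-\hat q)=\hat\ell\Theta+o_P(1)$. Stack $\Theta^E$ and $\Theta^C$ into one vector $\Theta$. As $\sqrt m(q^C-q^E)\to\mu$ by \eqref{eq:mvt}, we again have $X=\mu+\hat L\Theta+o_P(1)$.

\paragraph{The limit.}
In both \eqref{eq:h1} and \eqref{eq:h2} we can write $h_{jk}=H_{jk}p_j$ with $H_{jk}$ as in Lemma~\ref{lem:clt}. For $j=1$ the factor $p_1$ is explicit, and for $j=0$ we may divide by $p_0$. Hence $\Theta\Rightarrow\bar\Theta$ and $[\Theta]\to V$ in probability. By Lemma~\ref{lem:rate} and \eqref{eq:rates}, $\hat L$ converges in probability to a continuous deterministic $L$. It follows that $X=\mu+L\Theta+o_P(1)$.

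\subsection{Estimation of the Variance Structure}

In each cohort, $[\Theta]=\sum\int h_{jk}h_{jk}\tp\,d[M_{jk}]$, which is \eqref{eq:Vhat} with $h$ in place of $\hat h$. We have $\hat h_{jk}-h_{jk}=o_P(n^{-1/4})$ by \eqref{eq:mvt} and \eqref{eq:rates}. For $\hat k$ in Section~\ref{sec:rct}, this uses $c+F-cKp_0=Kp_1$, which is \eqref{eq:forward}. Lemma~\ref{lem:rate} therefore gives
\[
\int|\hat h_{jk}-h_{jk}|^2\,d[M_{jk}]=o_P(n^{-1/2})\,o_P(n^{1/2})=o_P(1).
\]
Since $\sum\int|h_{jk}|^2d[M_{jk}]=\operatorname{tr}[\Theta]=O_P(1)$, the Cauchy--Schwarz inequality yields $\hat V=[\Theta]+o_P(1)=V+o_P(1)$. With two arms, $[\Theta]$ is block diagonal like $\hat V$, because the arms have no common jumps. This proves part (i).

\subsection{Application to the Adaptive Tests}\label{app:adaptive}

\begin{lemma}\label{lem:two}
Assume \ref{A4}. Suppose that $(\Theta(s_1),S_2)\Rightarrow(\theta,S)$ along a subsequence, with $S\in\cT_1$ almost surely. Then, along that subsequence,
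\[
(Z_1,Z_2)\Rightarrow\big(z_\mu(\theta),\ b_\mu(\theta,S)+\varepsilon\big),
\]
where $\varepsilon$ is standard normal and independent of $(\theta,S)$. For the two statistics of Section~\ref{sec:both} the convergence is joint, each having its own $\varepsilon$.
\end{lemma}

\begin{proof}
Let $T=(\Theta(s_1),S_2)$ and $Q=(X^{(2)},\hat\sigma^{(2)})$, and let $D$ be as in Lemma~\ref{lem:clt}. Denote the limits of $T$ and $D$ by $\bar T$ and $\bar D$. Let $\bar Q=(\bar X^{(2)},\sigma^{(2)})$ be the limit of $Q$ for deterministic stage-2 sizes, given by part (i). Take continuity sets $\Gamma_1,\Gamma_2,\Gamma_3$ of these three limit laws.

The probability $\PP(Q\in\Gamma_3\mid\text{stage 1})$ is a function of the stage-2 sizes. By part (i) and \ref{A4}, it tends to $\PP(\bar Q\in\Gamma_3)$ in probability. Lemma~\ref{lem:clt} with $\Omega_n=\{T\in\Gamma_1\}$ now gives
\[
\PP(T\in\Gamma_1,D\in\Gamma_2,Q\in\Gamma_3)\to
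\PP(\bar T\in\Gamma_1)\,\PP(\bar D\in\Gamma_2)\,\PP(\bar Q\in\Gamma_3),
\]
the case $\PP(\bar T\in\Gamma_1)=0$ being trivial. On a separable product space, convergence on products of continuity sets implies weak convergence \citep[Theorem 2.8]{Bil99}. So $(T,D,Q)$ converges to a triple with independent components.

By part (i), locally uniformly in $s\ge s_1$,
\begin{equation}\label{eq:increment}
X(s)-X(s_1)=\mu(s)-\mu(s_1)+\{L(s)-L(s_1)\}\Theta(s_1)+L(s)D(s)+o_P(1).
\end{equation}
Evaluation $(x,s)\mapsto x(s)$ is continuous at continuous paths $x$. The continuous mapping theorem thus gives the stated limit, with
\[
\varepsilon=w_1\frac{L(S)\bar D(S)}{\varsigma(S)}
+w_2\frac{\bar X^{(2)}(S)-\mu(S)}{\sigma^{(2)}(S)} .
\]
Given $(\theta,S)$, the two fractions are independent standard normal variables, and $w_1^2+w_2^2=1$. For the joint statement, include both endpoints in $Q$.
\end{proof}

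\begin{proof}[Proof of part (ii)]
By tightness, choose a subsequence along which the limit superior is attained and $(\Theta(s_1),S_2)$ converges. Here $\mu=0$ and $L$ is constant, so $b_\mu=0$. By Lemma~\ref{lem:two} and Bonferroni's inequality, $(P_1,P_2)\Rightarrow(\bar P_1,\bar P_2)$, where $\bar P_1$ is a function of $\theta$ and
\[
\PP(\bar P_1\le x)\le x,\qquad\PP(\bar P_2\wedge1\le x\mid\theta)\le x\qquad(0\le x\le1).
\]
Extend $A$ by $1$ on $[0,\alpha_1]$ and by $0$ on $(\alpha_0,\infty)$, and pass to its left-continuous version. This can only increase $A$, and $\int_0^1A=\alpha$. The set $\{(x_1,x_2):x_2\wedge1\le A(x_1)\}$ is closed, and it contains $(P_1,P_2)$ whenever the test rejects. By the portmanteau theorem, the limit superior is at most $\EE A(\bar P_1)$. As $A$ is non-increasing, $\EE A(\bar P_1)\le\int_0^1A=\alpha$.
\end{proof}

\begin{proof}[Proof of part (iii)]
Write $\theta=\hat V(s_1)^{1/2}v$ in $\hat\Pi(x)$ and $\theta=V(s_1)^{1/2}v$ in $\Pi_0(x)$. Both become integrals over a standard normal vector $v$. The variable $z=z_0(V(s_1)^{1/2}v)$ is standard normal. So for almost every $v$ we have $z\notin\{c_0,c_1\}$, and $\xi$ is continuous at $(z,\lambda)$. For such $v$ the first integrand tends to the second in probability. This follows from part (i), continuity of the matrix square root, $\hat\lambda\to\lambda$ and $a_n\to0$. Both integrands lie in $[0,1]$, so $\EE|\hat\Pi(x)-\Pi_0(x)|\to0$ by bounded convergence. For every $\eta>0$ we therefore have $\hat\Pi(c_2-\eta)>\alpha-\alpha_1>\hat\Pi(c_2+\eta)$ with probability tending to one. Hence $\hat c_2\to c_2$ in probability.

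Next, $(\Theta(s_1),Z_1,\hat\lambda)\Rightarrow(\theta,z_\mu(\theta),\lambda)$ with $\theta\sim\mathcal N(0,V(s_1))$, and $z_\mu(\theta)\sim\mathcal N(\mu(s_1)/\sigma(s_1),1)$. By the continuous mapping theorem, the hypothesis of Lemma~\ref{lem:two} holds along the full sequence, with $S=\xi(z_\mu(\theta),\lambda)$. Consequently
\[
(Z_1,\ Z_2-\hat c_2)\Rightarrow\big(z_\mu(\theta),\ b_\mu(\theta,S)+\varepsilon-c_2\big).
\]
Neither coordinate of the limit has an atom, so the probability of \eqref{eq:regionZ} converges. Integrating out $\varepsilon$ gives \eqref{eq:power}. For $\mu=0$ its value is $\alpha_1+\Pi_0(c_2)=\alpha$.
\end{proof}

\end{document}
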